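# Sharp Stationarity Bounds for Generalized Pattern Searches with Finitely Many Directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper measures how far from stationary the limit of a refining subsequence of a Generalized Pattern Search (GPS) can be, when the objective has a kink or the constraints are treated by a barrier. Suppose that the objective is Lipschitz near the limit, and that its generalized gradient and the normal cone there lie in a subspace of dimension $m+1$, with $1\le m<n$. For the best choice of $N>n$ poll directions in $\mathbb R^n$, the worst normalized Fritz John residual is $(n/N)^{1/m}$, up to absolute constant factors. The upper bound uses integer directions, all polled before each mesh refinement, and allows any SEARCH step. The lower bound holds for every set of directions when the SEARCH step is empty. As a by-product, the minimal dispersion of $N\ge n$ points on the unit sphere of $\mathbb R^n$, with respect to intersections of two hemispheres, has exact order $n/N$.

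**Key words:** Pattern search algorithm, barrier approach, nonsmooth optimization, positive spanning set, plank problem, spherical dispersion.

## 1 Introduction

The GPS algorithms of Torczon [19] minimize a function by comparing its values along finitely many directions. Audet and Dennis [2] showed that, at certain limit points, a Lipschitz objective has a nonnegative Clarke derivative in each direction that is evaluated infinitely often. Under strict differentiability they deduced stationarity, for unconstrained problems and for linear constraints to which the directions conform. They doubted that a barrier and finitely many directions could handle more general constraints. We ask how much is lost beyond these cases, and how many directions are needed to make the loss small.

The problem is
$$\min_{x\in\Omega} f(x),$$
where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and $\Omega$ is closed. The algorithm is applied to the barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ elsewhere. It is given no description of $\Omega$.

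Examples in Audet [1] and in Kolda, Lewis and Torczon [12] show that the loss is real. Mesh adaptive direct search [3] removes it by using directions that become dense in the sphere. That remedy suggests a very high price, since covering the sphere to within an angle $\epsilon$ takes at least $\epsilon^{-(n-1)}$ directions. We know of no sharp estimate of what a given finite number of directions can guarantee; see [8] for a recent survey.

The answer depends on the *order* $m$ of the limit point, defined in Section 3. A kink between two smooth functions has order at most one. So does a point on one smooth constraint when the objective is smooth. For objectives that are Lipschitz near the limit and $1\le m<n$, we show that $n(C/\epsilon)^m$ poll directions guarantee a residual of at most $\epsilon$, where $C$ is an absolute constant. No POLL step with fewer than $n(5\epsilon)^{-m}$ directions gives this guarantee. Thus the exponent is the order, and the dimension enters as a single factor.

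The case $m=1$ is equivalent to a geometric problem of Rote and Tichy [18]: place $N$ points on the unit sphere of $\mathbb R^n$ so that every *slice* (intersection of two open hemispheres) missing them has small normalized area. They obtained the upper bound $O(n^3/N)$. Prochno and Rudolf [15] proved $O((n/N)\log(2N/n))$ and a lower bound of order $1/N$, for the larger class of intersections of two caps. For that class, a lower bound of order $n/N$ follows from Litvak, Sonnleitner and Szczepanski [13] when $N$ is superexponential in $n$. We prove a lower bound of order $n/N$ for all $N\ge n$, already for slices, and a matching upper bound for slices.

Section 2 recalls the algorithm. Section 3 reduces the question to geometry, proves the two bounds, and then returns to the algorithm. Section 4 discusses their limitations.

## 2 The Pattern Search Algorithm

We use the framework of [2]. Let $\mathcal S$ be a finite family of matrices whose columns lie in a common lattice, the columns of each forming a positive spanning set. The mesh at iteration $k$ consists of the points $x_k+\Delta_kSz$, with $S\in\mathcal S$ and $z$ integral. Fix a rational $\tau>1$.

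**A GPS Algorithm with a Barrier**

- INITIALIZATION: Choose $x_0$ with $f_\Omega(x_0)<\infty$, and $\Delta_0>0$.
- SEARCH AND POLL STEPS: Look for a point where $f_\Omega$ is below $f_\Omega(x_k)$.
  - SEARCH STEP: Try finitely many mesh points, possibly none.
  - POLL STEP: If the search fails, choose $S_k\in\mathcal S$ and try $x_k+\Delta_ks$ for the columns $s$ of $S_k$.
- PARAMETER UPDATE: If such a point is found, take it as $x_{k+1}$ and multiply $\Delta_k$ by a nonnegative integer power of $\tau$. Otherwise the iteration is *unsuccessful*: keep $x_{k+1}=x_k$ and multiply $\Delta_k$ by a negative integer power of $\tau$. The exponents are bounded independently of $k$. ■

Let $D$ be the set of all columns of the matrices in $\mathcal S$. We say that polling is *full* if every unsuccessful iteration tries all of $D$. A *refining subsequence* is a convergent subsequence of unsuccessful iterates along which $\Delta_k\to0$. One exists whenever the iterates are bounded [2, Section 3].

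We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The generalized gradient $\partial f$ and the normal cone $N_\Omega$ are those of Clarke [7].

## 3 Key Stationarity Results

**Definition 3.1** *Let $f$ be Lipschitz near $x\in\Omega$. Let $L$ be the largest norm of an element of $\partial f(x)$, or $L=1$ if $\partial f(x)=\{0\}$. Put*
$$K(x)=\operatorname{conv}\Big(L^{-1}\partial f(x)\ \cup\ \{v\in N_\Omega(x):\|v\|=1\}\Big).$$
*The* residual *at $x$ is $r(x)=\operatorname{dist}(0,K(x))$. The point has* order at most $m$ *if $K(x)$ lies in a linear subspace of dimension $m+1$.*

The equation $r(x)=0$ is a Fritz John condition. At an interior point, $r(x)=\operatorname{dist}(0,\partial f(x))/L$. Suppose that $f$ is a maximum of $p$ continuously differentiable functions, and that $a$ continuously differentiable inequality constraints are active, with independent gradients. Then the order is at most $p-1+a$.

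**Definition 3.2** *A compact convex set $K$* blocks *a finite set $D$ of nonzero vectors if $\max_{v\in K}v^Ts\ge0$ for every $s\in D$. The* defect *$\delta_m(D)$ is the supremum of $\operatorname{dist}(0,K)$ over all $K$ that block $D$, lie in the unit ball, and lie in a linear subspace of dimension $m+1$.*

The defect does not depend on the lengths of the directions. The next lemma restates the argument of [2, Lemma 3.4], with constraints treated as in [3].

**Lemma 3.3** *Suppose that polling is full, that $\hat x$ is the limit of a refining subsequence, and that $f$ is Lipschitz near $\hat x$. If $\hat x$ has order at most $m$, then $r(\hat x)\le\delta_m(D)$.*

**Proof.** We show that $K(\hat x)$ blocks $D$. Let $s\in D$. We may assume that $v^Ts<0$ for every unit normal $v$ at $\hat x$. Then $s$ is interior to the Clarke tangent cone. By Rockafellar [17, Theorem 2], $y+ts\in\Omega$ for all $y\in\Omega$ near $\hat x$ and all small $t>0$.

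Hence the points $x_k+\Delta_ks$ are eventually feasible along the subsequence. These iterations are unsuccessful, so $f(x_k+\Delta_ks)\ge f(x_k)$. It follows that $\max_{v\in\partial f(\hat x)}v^Ts=f^\circ(\hat x;s)\ge0$. ∎

A positive spanning set has $\delta_0(D)=0$, which recovers [2, Theorem 3.5]. From now on $1\le m\le n-1$. A *frame* is a pair $(U,w)$, with $U\in\mathbb R^{m\times n}$ and $w\in\mathbb R^n$, such that $w$ and the rows of $U$ are orthonormal.

**Lemma 3.4**

*(a) Let $\|w\|=1$, and let $U\in\mathbb R^{m\times n}$ be any matrix with $Uw=0$ and $\|Us\|\ge w^Ts$ for all $s\in D$. Then $\delta_m(D)\ge(1+\|U\|^2)^{-1/2}$.*

*(b) If $\delta_m(D)>\rho>0$, then some frame satisfies $\|Us\|\ge\rho\,w^Ts$ for all $s\in D$.*

**Proof.** (a) The set $\{U^Ty-w:\|y\|\le1\}$ blocks $D$, and the norms of its elements lie between $1$ and $(1+\|U\|^2)^{1/2}$. Rescale it.

(b) Let $K$ be as in Definition 3.2, lying in a subspace $E$ of dimension $m+1$, with $\operatorname{dist}(0,K)>\rho$. Let $-w$ be the unit vector toward the point of $K$ nearest the origin. Let the rows of $U$ be an orthonormal basis of $E\cap w^\perp$. Each $v\in K$ has $v^Tw\le-\rho$ and $\|Uv\|\le1$. So if $w^Ts>0$, then
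$$0\le\max_{v\in K}\big[(v^Tw)(w^Ts)+(Uv)^TUs\big]\le-\rho\,w^Ts+\|Us\|.$$
If $w^Ts\le0$, the claim is trivial. ∎

### 3.1 A Lower Bound for Every Set of Directions

A volume comparison gives only $\delta_m(D)\ge N^{-1/m}$ for $N$ directions. To gain the factor $n$, we choose $U$ by minimizing an energy that keeps it from nearly annihilating any direction. The idea of an extremal choice goes back to Bang [5]. For $m=2$ the next lemma is related to Ball's complex plank theorem [4] and to its proof by Ortega-Moreno [14].

For $m\ge2$, let $\phi(t)=-\log t$ if $m=2$ and $\phi(t)=t^{2-m}$ if $m\ge3$, with $\phi(0)=\infty$. Newton's theorem says that the mean of $\phi(\|\cdot\|)$ over the sphere in $\mathbb R^m$ with center $y$ and radius $\eta$ equals $\phi(\max\{\|y\|,\eta\})$.

**Lemma 3.5** *Let $m\ge2$. Let $a_1,\dots,a_N$ be unit vectors in a Euclidean space $H$, let $t_1,\dots,t_N>0$, and let $U_0:H\to\mathbb R^m$ be linear. Then*
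$$\mathcal E(U)=\tfrac12\|U-U_0\|_F^2+4\sum_i t_i^m\,\phi(\|Ua_i\|)$$
*has a minimizer among linear maps $U:H\to\mathbb R^m$, and every minimizer satisfies $\|Ua_j\|\ge t_j$ for all $j$.*

**Proof.** The function $\mathcal E$ is lower semicontinuous, coercive and somewhere finite, so a minimizer $U$ exists. Suppose that $\|Ua_j\|<t_j$. Average $\mathcal E(U+2t_j\sigma a_j^T)$ over $\sigma$ uniform on the unit sphere of $\mathbb R^m$.

The quadratic term increases by $2t_j^2$. By Newton's theorem no term of the sum increases, and $\phi(\|Ua_j\|)$ is replaced by $\phi(2t_j)$. So the average change in $\mathcal E$ is strictly less than
$$2t_j^2+4t_j^m\big(\phi(2t_j)-\phi(t_j)\big).$$
This equals $(2-4\log2)t_j^2$ if $m=2$, and $(2^{4-m}-2)t_j^2$ if $m\ge3$. Both are nonpositive, contradicting minimality. ∎

For $m=1$ we use a theorem of Forster [9]. Suppose that $N\ge n$ and that any $n$ of the vectors $s_1,\dots,s_N\in\mathbb R^n$ are independent. Then there is an invertible $A$ such that the unit vectors $a_i=As_i/\|As_i\|$ satisfy $\sum_ia_ia_i^T=(N/n)I$.

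**Theorem 3.6** *Every set $D$ of $N\ge n$ nonzero vectors in $\mathbb R^n$ satisfies*
$$\delta_m(D)\ \ge\ \frac15\Big(\frac nN\Big)^{1/m}\qquad(1\le m\le n-1).$$

**Proof.** Write $D=\{s_1,\dots,s_N\}$ and $R=N/n\ge1$.

*Case 1: $m=1$.* We find a segment in the unit ball that blocks $D$ and has distance at least $1/(5R)$ from the origin. The existence of such a segment is preserved under limits of the $s_i$, so we may assume that Forster's theorem applies. Rescale so that $\|A\|=1$ and $As_i=a_i$.

Choose a unit vector $\tilde w$ such that $w=A^T\tilde w$ is also a unit vector. Put $t_i=|w^Ts_i|=|\tilde w^Ta_i|$, so that $\sum_it_i^2=R$. Choose $u_0\perp w$ with $\|u_0\|=2R$. Following Bang, choose signs $\sigma_i$ that maximize the norm of
$$\tilde u=A^{-T}u_0+\sum_i\sigma_it_ia_i.$$
Reversing $\sigma_j$ cannot increase this norm, which gives $|\tilde u^Ta_j|\ge t_j$. Thus $u=A^T\tilde u$ satisfies $|u^Ts_j|\ge|w^Ts_j|$ for every $j$.

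The matrix with columns $a_i$ has norm $\sqrt R$. Hence $\|u-u_0\|\le\|\sum_i\sigma_it_ia_i\|\le R$. So $\|u\|\le3R$, and $u$ makes an angle of at most $\pi/6$ with $u_0$. Therefore $\operatorname{dist}(w,\mathbb Ru)\ge\sqrt3/2$. The segment
$$\{(\lambda u-w)/(4R):|\lambda|\le1\}$$
lies in the unit ball and blocks $D$. Its distance from the origin is at least $\sqrt3/(8R)>1/(5R)$.

*Case 2: $m\ge2$ and $n<5(m+1)$.* Project $D$ onto a subspace $E$ of dimension $m+1$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=N^{-1/m}$. A cap of angular radius $\theta$ on the unit sphere of $E$ has normalized area at most $\frac12\sin^m\theta$ [13, Lemma 2.1]. So some unit $w\in E$ makes an angle of at least $\theta$ with every nonzero projection.

Complete $w$ to a frame $(U,w)$ spanning $E$, and apply Lemma 3.4(a) to $(\cot\theta)U$. This gives $\delta_m(D)\ge N^{-1/m}$, which suffices because $n^{1/m}<4$.

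In the remaining cases $n\ge5(m+1)$. Let $w$ be uniform on the unit sphere, and let $\Pi$ be the orthogonal projection onto $H=w^\perp$. Put
$$a_i=\frac{\Pi s_i}{\|\Pi s_i\|},\qquad t_i=\frac{|w^Ts_i|}{\|\Pi s_i\|}.$$
Almost surely these are defined and $t_i>0$. Each $t_i$ is distributed as a ratio $\chi_1/\chi_{n-1}$ of independent chi variables. If $U$ is a minimizer from Lemma 3.5, then $U\Pi$ satisfies the hypothesis of Lemma 3.4(a). It remains to bound $\|U\|$.

*Case 3: $m=2$.* Since $\mathbb E\,t_i^2=1/(n-3)$, we can fix $w$ with $\sum_it_i^2\le N/(n-3)$. Take $U_0=0$. Differentiating $\mathcal E(\lambda U)$ at $\lambda=1$ gives
$$\|U\|_F^2=4\sum_it_i^2\le5R.$$
Hence $\delta_2(D)\ge(6R)^{-1/2}$.

*Case 4: $m\ge3$.* Given $w$, let $Q:H\to\mathbb R^m$ be uniformly distributed among maps with orthonormal rows. Then $\|Qa_i\|^2$ has the beta distribution with parameters $m/2$ and $(n-1-m)/2$, whatever $w$ is. The moments of the chi and beta distributions are
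$$\mathbb E\,t_i^m=\frac{\Gamma(\frac{m+1}2)\,\Gamma(\frac{n-1-m}2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)},\qquad
\mathbb E\|Qa_i\|^{2-m}=\frac{\Gamma(\frac{n-1}2)}{\Gamma(\frac m2)\,\Gamma(\frac{n+1-m}2)}.$$
Using $\Gamma(\frac{m+1}2)/\Gamma(\frac m2)\le\sqrt{m/2}$ and $n-1-m\ge4n/5$, we obtain
$$\mathbb E\big[t_i^m\|Qa_i\|^{2-m}\big]\le\frac{\sqrt{2m/\pi}}{n-1-m}\le\frac{\sqrt m}{n}.$$

Fix $w$ and $Q$ with $\sum_it_i^m\|Qa_i\|^{2-m}\le\sqrt m\,R$. Take $U_0=\lambda Q$, where $\lambda^m=8\sqrt m\,R$. Since $\phi\ge0$,
$$\tfrac12\|U-U_0\|_F^2\le\mathcal E(U)\le\mathcal E(U_0)\le4\lambda^{2-m}\sqrt m\,R=\tfrac12\lambda^2.$$
So $\|U\|\le2\lambda$. For $m\ge3$ we have $(8\sqrt m)^{1/m}<2.41$, and therefore $1+\|U\|^2\le25R^{2/m}$. ∎

### 3.2 Directions That Attain the Bound

Applying the $\epsilon$-net theorem to single random directions loses a factor $\log(1/\epsilon)$, as in [15]. We apply it instead to whole subspaces, with a probability that does not depend on $\epsilon$, and then put a grid in each subspace. Polling in random subspaces was studied for smooth problems by Roberts and Royer [16]. Here the subspaces are chosen once and must serve every problem.

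We need two results on the Vapnik–Chervonenkis (VC) dimension.

- Suppose that membership in the sets of a class with $P$ real parameters is a Boolean combination of $b$ polynomial inequalities of degree at most $d$. Then its VC dimension is at most $2P\log_2(8edb)$ (Goldberg and Jerrum [10]).
- For such a class, of VC dimension $V$, and any probability measure, there are $O((V/p)\log(2/p))$ points that meet every member of measure greater than $p$ ([11], [6]).

**Theorem 3.7** *There is an absolute constant $C$ with the following property. For $1\le m\le n-1$ and $0<\epsilon<1$, some positive spanning set $D\subset\mathbb Z^n$ has at most $n(C/\epsilon)^m$ elements and satisfies $\delta_m(D)\le\epsilon$.*

**Proof.** We construct $D$ so that
$$\text{for every frame }(U,w)\text{, some }s\in D\text{ has }\|Us\|<\epsilon\,w^Ts.\tag{1}$$
Then $\delta_m(D)\le\epsilon$ by Lemma 3.4(b). Moreover $D$ meets every open half-space through the origin, so it is a positive spanning set.

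*Choice of the subspaces.* Let $B\in\mathbb R^{n\times(m+1)}$ have columns numbered $0,\dots,m$. Given a frame, put $M=UB$ and $h=B^Tw$. Let $\mu_j$ be the determinant of $M$ with column $j$ deleted. Call $B$ *good* for the frame if
$$\|M\|_F^2\le4m^2,\qquad \mu_0^2>\sum_{j=1}^m\mu_j^2,\qquad h_0\ge4\sqrt m,\qquad\sum_{j=1}^mh_j^2\le2m.$$

Let $B$ have independent standard normal entries. Then $M$ and $h$ are independent and also have independent standard normal entries. For a standard normal variable $g$, put
$$\beta=\mathbb P(g\ge4\sqrt m)\ge(2\pi)^{-1/2}e^{-25m/2}.$$
By Markov's inequality, the first and fourth conditions each have probability at least $1/2$.

The kernel of $M$ is almost surely the line spanned by $((-1)^j\mu_j)_j$. By rotation invariance, this line is uniformly distributed and independent of $\|M\|_F$. So the second condition is independent of the first, and its probability is $\mathbb P(g^2>\chi_m^2)\ge\beta/2$, with $g$ and $\chi_m$ independent. Altogether, $B$ is good with probability at least $\beta^2/8>e^{-29m}$.

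Goodness is defined by four polynomial inequalities of degree at most $4m$, and a frame has $n(m+1)$ entries. The two results above therefore give matrices $B_1,\dots,B_J$ such that every frame has a good one among them. Here $J\le C_1^mn$ for an absolute constant $C_1$.

*Choice of the grid.* Put $q=\sqrt m/\epsilon$, and let $D$ consist of the nonzero vectors
$$B_\ell\binom qy,\qquad 1\le\ell\le J,\quad y\in\mathbb Z^m,\quad\|y\|\le2q.$$
The unit cubes centered at these $y$ lie in a ball of radius $5q/2$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence $|D|\le J(11/\epsilon)^m$.

Fix a frame, and let $B=B_\ell$ be good for it. The second condition gives $y^*$ with $\|y^*\|<1$ and $M\binom1{y^*}=0$. Round each coordinate of $qy^*$ independently to a neighboring integer, preserving its mean. Each rounding has variance at most $1/4$, so some outcome $y$ satisfies
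$$\Big\|M\binom qy\Big\|^2\le\tfrac14\|M\|_F^2\le m^2.$$
Also $\|y\|\le q+\sqrt m\le2q$. For $s=B\binom qy$ we thus have $\|Us\|\le m$, while
$$w^Ts\ge4\sqrt m\,q-2q\sqrt{2m}>\sqrt m\,q=m/\epsilon.$$
This proves (1).

*Integrality.* The set of frames is compact, so (1) survives a small perturbation of $D$. Replace the directions by nearby rational ones and clear denominators. ∎

### 3.3 Convergence Results for Kinks and Curved Constraints

We now show that the algorithm can actually lose as much as Lemma 3.3 allows.

**Theorem 3.8** *Let $1\le m\le n-1$ and $0<\rho<\delta_m(D)$. There are problems of each of the following kinds, with a starting point $x_0$ of order at most $m$, such that every GPS with poll directions in $D$ and an empty SEARCH stays at $x_0$ forever.*

*(a) The problem is unconstrained, $f$ is strongly convex, and $r(x_0)>\rho$.*

*(b) The objective is linear, $\Omega$ is an intersection of $m$ balls, and $r(x_0)\ge\rho/(2m)$.*

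**Proof.** Take $x_0=0$.

(a) Let $K$ be as in Definition 3.2, with $\operatorname{dist}(0,K)>\rho$. Put $f(x)=\max_{v\in K}v^Tx+\|x\|^2$. Then $f(\Delta s)>f(0)$ for all $s\in D$ and $\Delta>0$. Moreover $\partial f(0)=K$ and $L\le1$.

(b) Take the frame from Lemma 3.4(b). Let $e_0,\dots,e_m$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$, so that $\max_ie_i^Ty\ge\|y\|/m$. The vectors $v_i=U^Te_i-(\rho/m)w$ then satisfy $\max_iv_i^Ts\ge0$ for every $s\in D$. Put
$$f(x)=v_0^Tx,\qquad\Omega=\{x:v_i^Tx+\|x\|^2\le0,\ 1\le i\le m\}.$$
Every poll point about $0$ is either infeasible or no better than $0$.

The vectors $v_1,\dots,v_m$ are independent and generate $N_\Omega(0)$. Every unit vector $v$ in the cone generated by $v_0,\dots,v_m$ satisfies
$$-w^Tv\ge\frac{\rho/m}{\sqrt{1+\rho^2/m^2}}\ge\frac{\rho}{2m}.$$
The same bound therefore holds on $K(0)$. ∎

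The main result follows by combining these statements.

**Corollary 3.9** *Let $1\le m\le n-1$ and $N\ge n+1$. Consider limits of refining subsequences that have order at most $m$ and near which $f$ is Lipschitz. For GPS with full polling, the supremum of their residuals, over all problems, starting points and SEARCH strategies, is exactly $\delta_m(D)$. Over integer positive spanning sets with at most $N$ elements,*
$$\frac15\Big(\frac nN\Big)^{1/m}\ \le\ \inf_D\delta_m(D)\ \le\ C\Big(\frac nN\Big)^{1/m}.$$

**Proof.** The first claim is Lemma 3.3 together with Theorem 3.8(a). The lower bound is Theorem 3.6. For the upper bound, apply Theorem 3.7 with $\epsilon=C(n/N)^{1/m}$ if this is less than one. Otherwise take any integer positive spanning set with $n+1$ elements, and use $\delta_m\le1$. ∎

Theorem 3.8 uses a special starting point, and constraints chosen after $D$. For a single curved constraint, neither is needed.

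**Theorem 3.10** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge2$. Let $f(x)=g^Tx$ with $\|g\|=1$, so that the solution is $-g$.*

*(a) With full polling, the limit of every refining subsequence is within distance $2\delta_1(D)$ of the solution.*

*(b) For each $0<\rho<\delta_1(D)$ there are a unit vector $g$ and a nonempty open set of starting points with the following property. From these points, every GPS with poll directions in $D$ and an empty SEARCH converges to a point at distance more than $2\rho$ from the solution. This holds for every $\Delta_0$, polling order and mesh update.*

**Proof.** (a) An interior point has order zero and residual one, so it is not such a limit. At a boundary point, $K(\hat x)$ is the segment $[g,\hat x]$, and $r(\hat x)=\|g+\hat x\|/2$. Apply Lemma 3.3.

(b) Let $K$ be as in Definition 3.2 with $m=1$ and $\operatorname{dist}(0,K)>\rho$. Let $g$ and $v$ be unit vectors along the extreme rays of the planar cone that $K$ generates. The segment $[g,v]$ blocks $D$. Its endpoints are elements of $K$ scaled by factors of at least one, so $\|g+v\|/2\ge\operatorname{dist}(0,K)>\rho$.

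Put $\nu=(v-\eta g)/\|v-\eta g\|$, with $\eta>0$ so small that $\|g+\nu\|>2\rho$. If $s\in D$ and $g^Ts<0$, then $v^Ts\ge0$, and hence $\nu^Ts>0$. Since $D$ is finite, there is $c>0$ with $\nu^Ts\ge c\|s\|$ for all these $s$.

Each successful step therefore increases $\nu^Tx$ by at least $c$ times its length. As $\nu^Tx\le1$ on $\Omega$, the whole path has length at most $(1-\nu^Tx_0)/c$. If $x_0$ is an interior point close enough to $\nu$, the iterates converge to a point as close to $\nu$ as we wish. ∎

With the best $N$ directions, the worst error on the ball is thus of order $n/N$. The same segments settle the dispersion problem.

**Corollary 3.11** *Let $N\ge n\ge2$. The infimum, over sets of $N$ points on the unit sphere of $\mathbb R^n$, of the largest normalized area of a slice missing them lies between $n/(5\pi N)$ and $Cn/(2N)$.*

**Proof.** For unit vectors $g$ and $v$, the slice $\{s:g^Ts<0,\ v^Ts<0\}$ has normalized area $\pi^{-1}\arcsin(\|g+v\|/2)$. It misses $D$ exactly when $[g,v]$ blocks $D$. The first paragraph of the proof of Theorem 3.10(b) shows that such segments determine $\delta_1(D)$. So the largest empty slice has area $\pi^{-1}\arcsin\delta_1(D)$. Apply Theorems 3.6 and 3.7, the bound $\delta_1\le1$, and $t\le\arcsin t\le\pi t/2$. ∎

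## 4 Concluding Remarks

These results make the reservation in [2] about the barrier approach quantitative. No finite set of poll directions ensures stationarity, even for a linear objective on a ball. However, at limit points of fixed order, the number of directions needed for a prescribed residual grows only linearly with the dimension.

The bounds have limitations. The construction in Theorem 3.7 is probabilistic and its constant is large, so it does not supply a practical poll set. The residual is determined up to an absolute factor, which determines the number of directions only up to a factor exponential in $m$. For smooth objectives and constraints, the example in Theorem 3.8(b) loses a further factor of $2m$ in the residual. Finally, the lower bounds describe what the POLL step guarantees, and a well chosen SEARCH step may do better. An explicit set of $O(n/\epsilon)$ directions with $\delta_1\le\epsilon$ would be a useful next step.
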